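\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\textbf{A Path-Length Proof of the Convergence of Douglas-Rachford Algorithmic Structures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Mansour showed that the string-averaging Douglas-Rachford algorithm converges strongly to a solution of a convex feasibility problem in Hilbert space whenever the solution set has an interior point. We give a short proof that uses only the variational inequality for the nearest point projection. Each string traces a polygonal path which visits all the sets of the string, and the lengths of these paths have a finite sum. This yields both the convergence of the iterates and the feasibility of their limit. The same argument proves the strong convergence of the block-iterative and the multiple-set Douglas-Rachford algorithms.
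\end{abstract}

\section{Introduction}

\textbf{Contribution of this paper.} We simplify the convergence analysis of the Douglas-Rachford (DR) algorithms introduced by Censor and Mansour \cite{cm16}. These algorithms address the convex feasibility problem (CFP): given closed convex subsets $C_i$, $i\in I:=\{1,\ldots,m\}$, of a real Hilbert space $\HH$, find a point of $C:=\bigcap_{i\in I}C_i$.

The main result of \cite{cm16}, Theorem 18 there (we use the numbering of the arXiv version), says that the String-Averaging DR (SA-DR) algorithm converges strongly to a point of $C$ if $\inte C\neq\emptyset$. We prove it, with the same hypotheses, as Theorem \ref{thm:sa}. The proof consists of two short lemmas, containing three displayed inequalities in all. These lemmas also give the other two strong convergence results of \cite{cm16}, for the Block-Iterative DR (BI-DR) algorithm and for the $m$-set-DR algorithm.

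For completeness we include the remaining convergence statement of \cite{cm16}, the weak convergence of BI-DR when $C$ is only assumed to be nonempty. There we follow the classical argument of Opial \cite{opial} and shorten only the identification of the limit. Nothing else in the paper depends on that part.

\textbf{The framework.} The proof of the SA-DR theorem in \cite{cm16} rests on five groups of quoted results:
\begin{enumerate}
\item[(a)] strong nonexpansivity and strong quasi-nonexpansivity of the DR operator, and stability of the former under compositions and convex combinations;
\item[(b)] asymptotic regularity, demi-closedness and an Opial-type theorem;
\item[(c)] formulas for the fixed point sets of compositions and convex combinations;
\item[(d)] the equality between the fixed point set of a DR operator and the intersection of its two sets, when that intersection has an interior point;
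\item[(e)] the strong convergence of a sequence which is Fej\'er monotone with respect to a set with an interior point.
\end{enumerate}
An alternative, pointed out in \cite{cm16}, is to use averaged operators \cite{bc11,combettes}. It replaces (a) by the calculus of such operators and still needs results of types (b)--(e).

We dispense with (a)--(d). The proof below involves no fixed point sets and no weak topology, and it does not even use the continuity of the operators. We keep only the elementary computation behind (e), which we write out in full and apply to each single reflection. It then bounds the distance travelled \emph{inside} an iteration. The route travelled passes through the sets $C_i$, so the same bound also shows that the limit is feasible.

\textbf{Current literature.} Result (e), with the summability of the step lengths, is due to Raik \cite{raik}, see \cite[Proposition 5.10]{bc11}. Related uses of an interior point appear in \cite{gpr,moreau,bb96}. Testing against a suitable point of an interior ball and then telescoping is an idea that we take from these works. In particular, inequality (\ref{eq:reflection}) is not new; for a version for operators see \cite[Proposition 2.1.41]{cegielski}. It has the form of the condition in Caristi's fixed point theorem \cite{caristi}. Bauschke, Wang, Wang and Xu \cite{bwwx} apply Raik's result to a sequential method after inserting its intermediate points into the sequence of iterates, which is the closest precedent known to us for our argument. What we add is the description of a DR step as a short path through its first set, and the averaging of such paths over parallel strings.

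The cyclic and the averaged DR algorithms are due to Borwein and Tam \cite{bt14}. String-averaging and block-iterative structures originate in \cite{ceh01} and \cite{ac89}, respectively, and the results of \cite{cm16} are reviewed in \cite{ls21}. The later papers \cite{acg19,bgr} treat cyclic and quasi-periodic products of multiple-set DR operators. They obtain weak convergence through averaged or strongly nonexpansive operators, and they identify the limit by the fixed point formula \cite[Corollary 23]{cm16}.

\textbf{Structure of the paper.} Section \ref{sec:prelim} fixes the notation. Section \ref{sec:sabi} recalls the SA-DR and BI-DR algorithms and contains the two lemmas and the convergence proofs. Section \ref{sec:mset} deals with the $m$-set-DR algorithm.

\section{Preliminaries}\label{sec:prelim}

Throughout, $C\neq\emptyset$. We write $P_i$ for the nearest point projection onto $C_i$, $d(x,C_i):=\|x-P_ix\|$ for the distance to $C_i$, and $R_i:=2P_i-\Id$ for the reflection. The only fact about projections that we quote is the following, see, e.g., \cite[Theorem 1.2.4]{cegielski}.

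\begin{prop}
Every $x\in\HH$ has a unique nearest point $P_ix$ in $C_i$, and
\begin{equation}\label{eq:vi}
\langle x-P_ix,\,c-P_ix\rangle\leq0\quad\text{for all }c\in C_i.
\end{equation}
\end{prop}

A \emph{path} $(a_0,\ldots,a_n)$ from $a_0$ to $a_n$, where $n\geq0$, is the polygonal line with these consecutive vertices. Its \emph{length} is $L=\sum_{\ell=1}^{n}\|a_\ell-a_{\ell-1}\|$. By the triangle inequality, every point of the path lies within distance $L$ of $a_0$.

Whenever $\inte C\neq\emptyset$ is assumed, we fix a closed ball contained in $C$, with center $z$ and radius $\rho>0$, and use the nonnegative convex function
\begin{equation}
\varphi(x):=\frac{\|x-z\|^2}{2\rho}.
\end{equation}

\begin{defn}
A path from $x$ to $y$ is a \emph{descent path} if its length is at most $\varphi(x)-\varphi(y)$.
\end{defn}

Descent paths joined end to end form a descent path, because the lengths add up and so do the decreases of $\varphi$.

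\section{The String-Averaging and Block-Iterative schemes}\label{sec:sabi}

We first recall the two schemes of \cite{cm16} and then prove that they converge.

\subsection{The algorithms}

\begin{defn}
For $i,j\in I$, the \emph{2-set-DR operator} is $T_{i,j}:=\frac12(\Id+R_jR_i)$.
\end{defn}

Let $I_t=(i^t_1,\ldots,i^t_{\gamma(t)})$, $t=1,\ldots,M$, be nonempty ordered subsets of $I$, called strings in the first algorithm and blocks in the second. We read each of them cyclically, setting $i^t_{\gamma(t)+1}:=i^t_1$, and abbreviate
\begin{equation}
S_{t,\ell}:=T_{i^t_\ell,\,i^t_{\ell+1}},\qquad \ell=1,\ldots,\gamma(t).
\end{equation}
Thus every element of $I_t$ is the first index of one of these operators.

\medskip
\noindent\textbf{Algorithm 1 (SA-DR).}

\noindent\textbf{Initialization:} Choose $x^0\in\HH$ and weights $w_1,\ldots,w_M>0$ with sum $1$.

\noindent\textbf{Iterative Step:} With $T_t:=S_{t,\gamma(t)}\cdots S_{t,2}S_{t,1}$, set
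\begin{equation}
x^{k+1}=\sum_{t=1}^{M}w_tT_tx^k.
\end{equation}

\noindent\textbf{Algorithm 2 (BI-DR).}

\noindent\textbf{Initialization:} Choose $x^0\in\HH$ and, for each $t$, weights $w^t_1,\ldots,w^t_{\gamma(t)}>0$ with sum $1$.

\noindent\textbf{Iterative Step:} With $t=t(k):=(k\bmod M)+1$, set
\begin{equation}
x^{k+1}=\sum_{\ell=1}^{\gamma(t)}w^t_\ell S_{t,\ell}x^k.
\end{equation}

\subsection{Convergence proofs}

The first lemma provides descent paths through the sets of the CFP.

\begin{lem}\label{lem:step}
Assume that $\inte C\neq\emptyset$. For all $x\in\HH$ and $i,j\in I$, each of the following is a descent path that meets $C_i$:
\begin{enumerate}
\item[\textup{(i)}] the path $(x,R_ix)$;
\item[\textup{(ii)}] the path $(x,P_ix,T_{i,j}x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $p:=P_ix$ and $u:=x-p$, so that $x=p+u$ and $R_ix=p-u$. Both paths contain the point $p\in C_i$.

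(i) We have $\langle u,p-z\rangle\geq\rho\|u\|$. This is trivial if $u=0$, and otherwise it is (\ref{eq:vi}) for $c=z+\rho u/\|u\|$. Hence
\begin{equation}\label{eq:reflection}
\varphi(x)-\varphi(R_ix)=\frac{2}{\rho}\langle u,p-z\rangle\geq2\|u\|=\|x-R_ix\|.
\end{equation}

(ii) Let $y:=R_ix$ and $y':=R_jy$. Then $p=\frac12(x+y)$ and $T_{i,j}x=\frac12(x+y')$. By two applications of (i) and the convexity of $\varphi$, the length of the path is
\begin{equation}
\tfrac12\|x-y\|+\tfrac12\|y-y'\|\leq\tfrac12\bigl(\varphi(x)-\varphi(y')\bigr)\leq\varphi(x)-\varphi(T_{i,j}x),
\end{equation}
as required.
\end{proof}

The second lemma describes what happens when end-points of descent paths are averaged. The paths, their number and their weights may all depend on $k$.

\begin{lem}\label{lem:average}
Assume that $\inte C\neq\emptyset$ and let $\varepsilon>0$. Suppose that, at every step $k\geq0$, the point $x^{k+1}$ is a convex combination, with weights at least $\varepsilon$, of the end-points of descent paths starting at $x^k$. Suppose also that each $C_i$ is met by one of these paths at infinitely many steps. Then $\{x^k\}_{k=0}^\infty$ converges strongly to a point of $C$.
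\end{lem}

\begin{proof}
Let the paths of step $k$ have end-points $e_t$, lengths $L_t$ and weights $w_t$. Since $\varphi$ is convex, their mean length satisfies
\begin{equation}\label{eq:mean}
s_k:=\sum_t w_tL_t\leq\varphi(x^k)-\sum_t w_t\varphi(e_t)\leq\varphi(x^k)-\varphi(x^{k+1}).
\end{equation}
Thus $\sum_k s_k\leq\varphi(x^0)$. As $\|x^{k+1}-x^k\|\leq\sum_t w_t\|e_t-x^k\|\leq s_k$, the sequence is Cauchy and converges strongly to some $x^*$. If path $t$ of step $k$ meets $C_i$, then $d(x^k,C_i)\leq L_t\leq s_k/\varepsilon$. For each $i$ this happens at infinitely many steps, and $s_k\to0$, so $x^*$ belongs to the closed set $C_i$.
\end{proof}

We can now prove \cite[Theorem 18]{cm16}.

\begin{thm}[\textbf{SA-DR}]\label{thm:sa}
Let $C_1,\ldots,C_m\subseteq\HH$ be closed convex sets with $\inte C\neq\emptyset$, and let $I=I_1\cup\cdots\cup I_M$. For every $x^0\in\HH$, the sequence $\{x^k\}_{k=0}^\infty$ of Algorithm 1 converges strongly to a point of $C$.
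\end{thm}

\begin{proof}
Apply Lemma \ref{lem:step}(ii) to each of the $\gamma(t)$ DR steps that lead from $x^k$ to $T_tx^k$, and join the resulting paths. This gives a descent path from $x^k$ to $T_tx^k$ that meets $C_i$ for every $i\in I_t$. The strings cover $I$, so Lemma \ref{lem:average} applies with $\varepsilon=\min_t w_t$.
\end{proof}

The next result is \cite[Theorem 19]{cm16}. It is stated there for the subsequence $\{x^{kM}\}_{k=0}^\infty$ of completed sweeps, and we prove it for the whole sequence.

\begin{thm}[\textbf{BI-DR}]\label{thm:bi}
Let $C_1,\ldots,C_m\subseteq\HH$ be closed convex sets with $C\neq\emptyset$, and let $I=I_1\cup\cdots\cup I_M$. For every $x^0\in\HH$, the sequence $\{x^k\}_{k=0}^\infty$ of Algorithm 2 has the following properties.
\begin{enumerate}
\item[\textup{(i)}] It converges weakly to a point $x^*$ such that $P_ix^*\in\bigcap_{j\in I_t}C_j$ for all $t$ and all $i\in I_t$.
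\item[\textup{(ii)}] If $\inte C\neq\emptyset$, then it converges strongly to a point of $C$.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with (ii). At step $k$, with $t=t(k)$, Lemma \ref{lem:step}(ii) gives for each $\ell$ a descent path from $x^k$ to $S_{t,\ell}x^k$ that meets $C_{i^t_\ell}$. Every block is used infinitely often, so Lemma \ref{lem:average} applies with $\varepsilon=\min_{t,\ell}w^t_\ell$.

We turn to (i). Adding two instances of (\ref{eq:vi}) gives $\|P_ix-P_iy\|^2\leq\langle P_ix-P_iy,x-y\rangle$, which is equivalent to $\|R_ix-R_iy\|\leq\|x-y\|$. Let $G$ be any of the operators $G_{t,\ell}:=\Id-S_{t,\ell}$. Then $\Id-2G$ is a product of two reflections, so $\|x-y-2(Gx-Gy)\|\leq\|x-y\|$, that is,
\begin{equation}\label{eq:firm}
\|Gx-Gy\|^2\leq\langle Gx-Gy,x-y\rangle\quad\text{for all }x,y\in\HH.
\end{equation}
In particular, $\|Gx-Gy\|\leq\|x-y\|$.

Let $F$ be the set of common zeros of all the $G_{t,\ell}$. It contains $C$, so it is nonempty. For $y\in F$, (\ref{eq:firm}) yields $\|x-Gx-y\|^2\leq\|x-y\|^2-\|Gx\|^2$. By the convexity of the squared norm,
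\begin{equation}
\|x^{k+1}-y\|^2\leq\|x^k-y\|^2-\sum_{\ell}w^{t(k)}_\ell\|G_{t(k),\ell}x^k\|^2.
\end{equation}
Hence $\|x^k-y\|$ converges for each $y\in F$, and $\max_\ell\|G_{t(k),\ell}x^k\|\to0$, which implies $x^{k+1}-x^k\to0$. Fix $t$ and $\ell$, and for each $k$ take $k'\in\{k,\ldots,k+M-1\}$ with $t(k')=t$. Then
\[
\|G_{t,\ell}x^k\|\leq\|G_{t,\ell}x^{k'}\|+\|x^{k'}-x^k\|\to0.
\]

The sequence is bounded, so it has a weak cluster point $y$. Put $x=x^k$ in (\ref{eq:firm}) and pass to the limit along a subsequence that converges weakly to $y$. This gives $\|Gy\|^2\leq0$ for every $G$, so $y\in F$. If $y'$ is also a weak cluster point, then $\|x^k-y\|^2-\|x^k-y'\|^2$ converges, and so does $\langle x^k,y-y'\rangle$. Therefore $\langle y,y-y'\rangle=\langle y',y-y'\rangle$, that is, $y=y'$. Thus $\{x^k\}_{k=0}^\infty$ converges weakly to some $x^*\in F$.

Finally, let $i=i^t_\ell$ and $j=i^t_{\ell+1}$. Since $G_{t,\ell}=P_i-P_jR_i$ vanishes at $x^*$, we have $P_ix^*\in C_j$, and so $d(x^*,C_j)\leq d(x^*,C_i)$. Going once around the block shows that all these distances are equal. Hence $P_ix^*$ is the point of $C_j$ nearest to $x^*$, that is, $P_ix^*=P_jx^*$. The projections of $x^*$ onto the sets of the block therefore coincide, and their common value lies in each of these sets.
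\end{proof}

\subsection{Special cases and variants}

Algorithm 1 with a single string is the cyclic DR algorithm of \cite{bt14}, and Algorithm 2 with a single block and equal weights is the averaged DR algorithm of the same paper.

The proof of Theorem \ref{thm:sa} is unchanged if the strings and weights vary with $k$, as they do in dynamic string-averaging \cite{cz13}. It suffices that the weights stay above some $\varepsilon>0$ and that every index occurs in a string at infinitely many steps. The same holds for the blocks in Theorem \ref{thm:bi}(ii). In all these cases (\ref{eq:mean}) also gives the bound
\begin{equation}
\sum_{k=0}^{\infty}\|x^{k+1}-x^k\|\leq\frac{\|x^0-z\|^2}{2\rho}.
\end{equation}

\section{The $m$-set-Douglas-Rachford operator and algorithm}\label{sec:mset}

The third algorithm of \cite{cm16} performs several reflections before it takes a midpoint. Let $m\geq2$.

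\begin{defn}
For $r=1,\ldots,m$ put $V_r:=R_r\cdots R_2R_1$. For $r\geq2$, the operator $\frac12(\Id+V_r)$ is the \emph{$r$-set-DR operator}.
\end{defn}

\noindent\textbf{Algorithm 3.}

\noindent\textbf{Initialization:} Choose $x^0\in\HH$ and weights $w_2,\ldots,w_m>0$ with sum $1$.

\noindent\textbf{Iterative Step:} Set
\begin{equation}\label{eq:alg3}
x^{k+1}=\sum_{r=2}^{m}w_r\,\frac{x^k+V_rx^k}{2}=\frac12x^k+\sum_{r=2}^{m}\frac{w_r}{2}V_rx^k.
\end{equation}

The following result is \cite[Theorem 24]{cm16}.

\begin{thm}
Let $C_1,\ldots,C_m\subseteq\HH$ be closed convex sets with $\inte C\neq\emptyset$. For every $x^0\in\HH$, the sequence $\{x^k\}_{k=0}^\infty$ of Algorithm 3 converges strongly to a point of $C$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:step}(i), $(x^k,V_1x^k,\ldots,V_rx^k)$ is a descent path that meets $C_1,\ldots,C_r$. For $r=m$ it meets all the sets. The one-point path $(x^k)$ is also a descent path. In view of (\ref{eq:alg3}), Lemma \ref{lem:average} applies with $\varepsilon=\frac12\min_r w_r$.
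\end{proof}

The same reasoning covers the iteration $x^{k+1}=\frac12(x^k+W_kx^k)$, where each $W_k$ is an arbitrary finite product of the reflections $R_i$. If $\inte C\neq\emptyset$ and every $R_i$ occurs in $W_k$ for infinitely many $k$, then the iterates converge strongly to a point of $C$. Weak convergence for cyclic and quasi-periodic choices of the products was obtained in \cite[Theorem 3.7]{acg19} and \cite[Theorem 3.2(ii)]{bgr}.

\end{document}
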